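\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\cQ}{\mathfrak Q}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf The reach of sr-rectangularity in distributionally robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

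\begin{document}
\maketitle

\begin{abstract}
This paper asks which linear relations among transition probabilities an ambiguity set can satisfy if the static and game formulations of a distributionally robust MDP are to agree for all state-action costs. For polytopes the answer is sr-rectangularity: once redundant kernels are removed, every such polytope has the affine hull of an sr-rectangular set. Curved sets can satisfy far more relations. With $n$ states, $m$ actions and $d+1$ successor states, a random affine model needs nearly all of the $nmd$ possible parameters before it contains a nontrivial polytope of this kind. For convex sets, order $n(m+d)$ parameters are necessary and, with high probability, sufficient. A similar separation holds in Stochastic Optimal Control with random state equations.
\end{abstract}

\noindent{\bf Keywords:} Markov Decision Process, distributional robustness, rectangularity, dynamic equations, rank-one directions, low-rank recovery

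\section{Introduction}

Suppose that the kernel $P_t$ of a finite Markov Decision Process (MDP) is only known to lie in a nonempty closed set $\PP_t$, $t=1,\dots,T$. The \emph{static} formulation of the robust problem is
\begin{equation}\label{static}
\min_{\pi\in\Pi}\ \max_{P_1\in\PP_1,\dots,P_T\in\PP_T}\bbe^{\pi,\{P_t\}}\Big[\sum_{t=1}^Tc_t(s_t,a_t)+c_{T+1}(s_{T+1})\Big],
\end{equation}
where $\Pi$ consists of the randomized Markovian policies and $s_1$ has a given distribution. Throughout, the stage costs do not depend on the next state. In the \emph{game} formulation nature may pick $P_t\in\PP_t$ after seeing $s_t$. The game is always solved by the dynamic equations $V_{T+1}=c_{T+1}$ and
\begin{equation}\label{dp}
V_t(s)=\min_{\pi_t(\cdot|s)}\ \max_{P\in\PP_t}\ \sum_a\pi_t(a|s)\Big[c_t(s,a)+\sum_{s'}P(s'|s,a)V_{t+1}(s')\Big].
\end{equation}

Li and Shapiro \cite{LS} showed that the two formulations agree for $(\mathrm s,\mathrm a)$-rectangular \cite{Iy,NE}, s-rectangular \cite{LT07,WKR} and r-rectangular \cite{Goh,GG} sets, which explains why \eqref{static} has dynamic equations in these cases. They then introduced the \emph{sr-rectangular} sets, a class that contains all three and has the same property. We call sets with this property \emph{exact}. Our question is whether sr-rectangularity exhausts the ways in which an exact set can couple transition probabilities.

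Some care is needed in posing it. Any closed set lying between an exact set and its s-rectangular hull is again exact, so the shape of an exact set can be quite arbitrary. We therefore look at the linear relations that the set satisfies. These are what a modeler usually specifies, through an affine parametrization of the kernel or through a state equation driven by a common noise. Which such models contain an exact set other than a singleton?

The closest work is by Grand-Cl\'ement, Si and Wang \cite{GSW}. They prove that s-rectangularity is necessary for dynamic equations when the set is convex and the costs may depend on the next state. For state-action costs they identify a necessary and sufficient condition, weak simultaneous solvability, and give further sets that satisfy it. That condition is our starting point (Definition \ref{def-exact}). It quantifies over all policies and value functions, and it leaves the geometry of the sets open. Benyamine et al.\ \cite{Ben} characterize rectangularity through uniformly optimal policies, and they note that necessary conditions are difficult to obtain for state-action costs. We know of no earlier classification of the linear relations, and of no earlier bound on the number of parameters that exactness requires.

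The plan is as follows. Section \ref{sec-exact} collects the basic facts on exact sets. In Section \ref{sec-poly} we prove that sr-rectangularity is complete for polytopes: the smallest equivalent part of an exact polytope has the affine hull of an sr-rectangular set (Theorem \ref{th-poly}). In Section \ref{sec-gen} we show that this fails for curved sets, and we determine by how much for random models (Theorem \ref{th-random}). For instance, if $n=m=d$, an exact polytope needs $n^3-O(n^2)$ parameters, while the threshold for exact convex sets is of order $n^2$. Section \ref{sec-soc} proves an analogous result for the Optimal Control model, where the parameters are the probabilities of the noise scenarios.

Two ideas are borrowed from other fields. The role of rank-one matrices in linear constraints on gradients is classical in the calculus of variations \cite{Mu}. Our construction uses the null space property from low-rank matrix recovery \cite{RFP,OH}.

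We write $|\cdot|$ for the Euclidean norm, $e_a$ for coordinate vectors and $\one$ for the vector of ones. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that the unit sphere of $\bbr^p$ has an $\epsilon$-net with at most $(1+2/\epsilon)^p$ points. Recall also Mirsky's inequality \cite{Mi} for the ordered singular values,
\begin{equation}\label{mirsky}
\|Y+Z\|_*\ge\sum\nolimits_i|\sigma_i(Y)-\sigma_i(Z)|.
\end{equation}

\section{Exact ambiguity sets}\label{sec-exact}

We fix a stage and drop its index. There are $n$ states, $m$ actions and $d+1$ successor states, and we put $N:=nm$. A kernel $P$ is an $N\times(d+1)$ matrix with rows $P_{sa}$. The $m$ rows of state $s$ form the block $P_s$, and vectors $y\in\bbr^N$ are split into blocks $y_s$ in the same way. Let
\[
E_0:=\{w\in\bbr^{d+1}:\one^\top w=0\},\qquad \EE:=\{X\in\bbr^{N\times(d+1)}:X\one=0\}.
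\]
An orthonormal basis of $E_0$ identifies $\EE$ with $(\bbr^{m\times d})^n$ and preserves the singular values of the blocks.

For a set $\PP$ of kernels let $L(\PP):=\operatorname{span}(\PP-\PP)\subset\EE$. A \emph{model} is a linear subspace $L\subset\EE$, and $\dim L$ is its number of parameters. We say that $\PP$ \emph{obeys} $L$ if $L(\PP)\subset L$. Equations \eqref{dp} depend on $\PP$ only through the functions
\[
g_s(y_s,v):=\max_{P\in\PP}y_s^\top P_sv,\qquad y_s\in\bbr^m_+,\ v\in\bbr^{d+1}.
\]

\begin{definition}[cf.\ {\cite[Theorem 3.1]{LS}}, {\cite[Section 4]{GSW}}]\label{def-exact}
A nonempty closed set $\PP$ of kernels is \emph{exact} if
\begin{equation}\label{exact}
\max_{P\in\PP}y^\top Pv=\sum\nolimits_sg_s(y_s,v)\quad\text{for all }y\in\bbr^N_+,\ v\in\bbr^{d+1}.
\end{equation}
That is, a single kernel attains all $n$ maxima on the right. Two exact sets are \emph{equivalent} if they have the same functions $g_s$.
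\end{definition}

The next proposition justifies the name. It is essentially known \cite{LS,GSW}, and the conjugacy argument in part (ii) also appears in \cite{Ben}.

\begin{proposition}\label{pr-exact}
{\rm (i)} If $\PP_1,\dots,\PP_T$ are exact, then every $\pi\in\Pi$ has the same worst-case cost in the static and game formulations. If the sets are also convex, then neither formulation has a duality gap.

{\rm (ii)} Let $T=1$ and let the initial distribution $\mu$ be positive. If the two formulations have the same optimal value for all costs, then $\PP_1$ is exact.
\end{proposition}

\begin{proof}
Apply \eqref{exact} with $y=\pi_t$ and with $v$ the worst-case cost-to-go of $\pi$. Nature then has a best response that does not depend on the state, which gives the first claim. If $\PP_t$ is convex, the minimax theorem and \eqref{exact} yield
\[
\max_{P\in\PP_t}\sum\nolimits_s\min_a\,[c_t(s,a)+P_{sa}V_{t+1}]=\sum\nolimits_sV_t(s).
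\]
Each term on the left is at most $V_t(s)$. Hence one kernel is part of a saddle point of \eqref{dp} at every state, and \cite[Theorem 3.3]{LS} applies.

For (ii), fix the terminal cost $v$ and let $Y:=\{y\ge0:\one^\top y_s=\mu_s\ \forall s\}$. The two optimal values are the minima over $Y$ of $c_1^\top y$ plus, respectively, the left and the right side of \eqref{exact}. Both sides are continuous and convex in $y$. Their restrictions to $Y$ have the same conjugate, so they coincide on $Y$. Rescaling the blocks of $y$ does not change the common maximizers, and a zero block imposes no condition. Thus \eqref{exact} holds for all $y\ge0$.
\end{proof}

\section{Polyhedral ambiguity sets}\label{sec-poly}

We use the definitions of \cite{LS}. A set of kernels is s-rectangular if it is the product of its state-wise marginals. It is r-rectangular if it has the form $\{\sum_i\kappa_iw_i^\top:w_i\in\mathcal W_i\}$ for finitely many vectors $\kappa_i\in\bbr^N_+$ and sets $\mathcal W_i\subset\bbr^{d+1}$. It is sr-rectangular if it equals $\beta\PP^{\rm s}+(1-\beta)\PP^{\rm r}$, where $\beta\in[0,1]$, $\PP^{\rm s}$ is s-rectangular and $\PP^{\rm r}$ is r-rectangular.

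\begin{definition}
A nonzero $X\in\EE$ is an \emph{s-direction} if it has only one nonzero block. It is an \emph{r-direction} if $X=\kappa w^\top$ with $\kappa\in\bbr^N_+$ and $w\in E_0$.
\end{definition}

\begin{lemma}\label{lem-sr}
If $\RR$ is sr-rectangular, then $L(\RR)$ is spanned by s- and r-directions. Conversely, if $\PP$ is a convex set of kernels and $L(\PP)$ is spanned by such directions, then $\PP$ contains an sr-rectangular polytope with the same affine hull.
\end{lemma}

\begin{proof}
For the first claim, change one block of $\PP^{\rm s}$ or one factor $w_i$ at a time. For the second, let the s-directions $X_j$ and the r-directions $\kappa_iw_i^\top$ span $L(\PP)$, and take $\bar P$ in the relative interior of $\PP$. For small $\epsilon>0$ the sets
\[
\PP^{\rm s}:=\bar P+\sum\nolimits_j[-\epsilon,\epsilon]X_j,\qquad \PP^{\rm r}:=\bar P+\sum\nolimits_i[-\epsilon,\epsilon]\kappa_iw_i^\top
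\]
lie in $\PP$. The first is s-rectangular. The second is r-rectangular, with the rows of $\bar P$ as singleton factors. Their average is the required polytope.
\end{proof}

\begin{theorem}\label{th-poly}
Let $\PP$ be an exact polytope. Among the exact convex subsets of $\PP$ equivalent to $\PP$ there is a smallest one, $\PP^\circ$. It is a polytope, and it contains an sr-rectangular polytope with the same affine hull as $\PP^\circ$.
\end{theorem}

\begin{proof}
\emph{Step 1: the set $\PP^\circ$.} Let $K_s:=\{P_s:P\in\PP\}$, and let $\DD_s$ be the finite set of differences of distinct vertices of $K_s$. Put $\DD:=\bigcup_s\DD_s$. Call $v$ \emph{regular} if $Dv\neq0$ for all $D\in\DD$. For regular $v$, call $y_s\in\bbr^m_+$ \emph{admissible} if $y_s^\top Dv\ne0$ for all $D\in\DD_s$. Admissible vectors are dense in $\bbr^m_+$. For each of them, $y_s^\top Uv$ has a unique maximizer $U_s(y_s,v)$ over $U\in K_s$, and this maximizer is a vertex.

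By exactness, the kernel $U(y,v)$ with blocks $U_s(y_s,v)$ belongs to $\PP$, and it is the only maximizer of $y^\top Pv$ over $\PP$. Let $\PP^\circ$ be the convex hull of these finitely many kernels. Every equivalent convex subset of $\PP$ contains $\PP^\circ$. Moreover, $\max_{P\in\PP^\circ}y^\top Pv=\sum_sg_s(y_s,v)$ for a dense set of pairs $(y,v)$, and hence for all pairs. So $\PP^\circ$ is exact and equivalent to $\PP$. By Lemma \ref{lem-sr}, it remains to show that $L(\PP^\circ)$ is spanned by s- and r-directions.

\emph{Step 2: changing the policy.} Let $M_s$ be the span of the differences $U_s(y_s,v)-U_s(y_s',v)$, over all regular $v$ and admissible $y_s,y_s'$. Put $M:=\{X\in\EE:X_s\in M_s\ \forall s\}$. This space is spanned by s-directions. Changing $y_s$ alters only block $s$ of $U(y,v)$, so $M\subset L(\PP^\circ)$. The coset
\[
\Phi(v):=U(y,v)+M
\]
does not depend on $y$, and it is locally constant on the set of regular points.

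\emph{Step 3: changing the value function.} The irregular points form the union of the subspaces $\ker D$, $D\in\DD$. Call an irregular point $v_0$ \emph{simple} if there is a unit vector $w\in E_0$ such that every $D\in\DD$ with $Dv_0=0$ has the form $\lambda w^\top$. The other irregular points lie in finitely many subspaces of codimension at least two. Any two regular points can therefore be joined by a polygonal path that contains only finitely many irregular points, all of them simple.

Near a simple point $v_0$ the regular points form two open half-balls, separated by the hyperplane $w^\perp$. Let $\Phi^\pm$ be the values of $\Phi$ at $v_0\pm\epsilon w$ for small $\epsilon>0$. We claim that
\begin{equation}\label{jump}
\Phi^+-\Phi^-=\kappa w^\top+M\quad\text{for some }\kappa\in\bbr^N_+.
\end{equation}
Since $M\subset L(\PP^\circ)$, the claim implies $\kappa w^\top\in L(\PP^\circ)$. Summing \eqref{jump} along paths then shows that these matrices and $M$ span $L(\PP^\circ)$, as required.

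\emph{Step 4: proof of \eqref{jump}.} Fix $s$. Let $Y$ be the set of $z\in\bbr^m_+$ such that $z^\top\lambda\neq0$ for each $D=\lambda w^\top\in\DD_s$, and $z^\top Dv_0\neq0$ for all other $D\in\DD_s$. This set is dense in $\bbr^m_+$. For $z\in Y$ and small $\epsilon>0$, the vertices $U^\pm:=U_s(z,v_0\pm\epsilon w)$ are defined, and both maximize $z^\top Uv_0$. Thus $z^\top(U^+-U^-)v_0=0$, and the choice of $Y$ forces
\[
U^+-U^-=\lambda(z)w^\top
\]
for some $\lambda(z)\in\bbr^m$. Optimality of $U^+$ at $v_0+\epsilon w$ gives
\begin{equation}\label{mono}
z^\top\lambda(z)\ge0,\qquad z\in Y.
\end{equation}
The map $\lambda(\cdot)$ takes finitely many values. By Step 2 they all lie in one coset $\lambda_0+\Lambda$ of the subspace $\Lambda:=\{\lambda:\lambda w^\top\in M_s\}$.

Suppose that this coset does not meet $\bbr^m_+$. By Farkas' lemma there is $z_0\ge0$, orthogonal to $\Lambda$, with $z_0^\top\lambda_0<0$. Then $z_0$ has a negative inner product with each of the finitely many values of $\lambda(\cdot)$. So does every $z\in Y$ close to $z_0$, which contradicts \eqref{mono}. Hence the coset contains some $\kappa_s\ge0$, and $\kappa:=(\kappa_s)_s$ satisfies \eqref{jump}.
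\end{proof}

The two summands of an sr-rectangular set thus correspond to the two ways in which a worst-case kernel can move. A change of policy moves it along s-directions. A change of value function moves it along r-directions, up to the s-directions already found.

\begin{cor}\label{cor-poly}
A model is obeyed by an exact polytope other than a singleton iff it contains an s-direction or an r-direction.
\end{cor}

\begin{proof}
A short segment through a positive kernel in such a direction is exact. Conversely, if the model contains no such direction, then $\PP^\circ$ is a singleton by Theorem \ref{th-poly} and Lemma \ref{lem-sr}. The support functions $g_s(e_a,\cdot)$ of the rows are then linear, so $\PP$ is a singleton too.
\end{proof}

\section{General ambiguity sets}\label{sec-gen}

\subsection{A necessary condition}

One might hope to extend Theorem \ref{th-poly} by polyhedral approximation. The following example shows that this is impossible, even with a single action.

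\begin{example}\label{ex}
Let $m=1$ and $d=3$, and identify $E_0$ with $\bbr^3$. Let $u_1,\dots,u_n$ be a $\frac12$-net of the unit sphere, large enough that the matrices $B_s:=3I-4u_su_s^\top$ span all symmetric matrices. With $\varphi(x):=|x|^3/3$, define
\[
h_s(x):=\la B_s,\nabla^2\varphi(x)\ra=8|x|-4(u_s^\top x)^2/|x|,\qquad h_s(0):=0.
\]
In suitable polar coordinates on any plane through the origin, $h_s=\rho f(\alpha)$ with $f(\alpha)=8-4b\cos^2\alpha$ and $b\in[0,1]$. Since $f+f''=8-8b+12b\cos^2\alpha\ge0$, each $h_s$ is convex. Let $Dh(x)$ be the matrix with rows $\nabla h_s(x)^\top$. For a positive kernel $\bar P$ and small $\epsilon>0$ put
\[
\PP:=\bar P+\epsilon\operatorname{conv}\{Dh(x):|x|=1\}.
\]
Convexity and homogeneity give $Dh(x')x\le h(x)=Dh(x)x$. Hence $\PP$ is exact. It is not a singleton, because $h$ is not linear.

Every $X\in L(\PP)$ has rows $\mathcal T(B_s,\cdot)$, the contractions with $B_s$ of a symmetric tensor $\mathcal T$ of order three. Indeed, this holds for $Dh(x)$ with $\mathcal T=\nabla^3\varphi(x)$. Suppose that $X=\kappa w^\top\ne0$ with $|w|=1$. As the $B_s$ span, $\mathcal T(\cdot,\cdot,z)=0$ for all $z\perp w$. By symmetry $\mathcal T=\tau\,w\otimes w\otimes w$ with $\tau\ne0$, and so $\kappa_s=\tau(3-4(u_s^\top w)^2)$. The net contains a point with $u_s^\top w\ge7/8$ and a point with $|u_s^\top w|\le1/2$. Therefore $\kappa$ has entries of both signs, and $L(\PP)$ contains neither an s-direction nor an r-direction. \hfill$\square$
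\end{example}

A weaker restriction holds for all exact sets.

\begin{theorem}\label{th-nec}
Let $\PP$ be an exact set that obeys $L$ and is not a singleton. Then at least one of the following holds.
\begin{itemize}
\item[{\rm (a)}] $L$ contains a matrix of rank one.
\item[{\rm (b)}] There is a state $s_0$ such that, for every $y\in\bbr^N$ and $v\in\bbr^{d+1}$, the map
\begin{equation}\label{gamma}
X\mapsto\big(X_sv,\ y_s^\top X_s\big)_{s\ne s_0}
\end{equation}
is not injective on $L$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $h:\bbr^{d+1}\to\bbr^N$ have components $h_{sa}(v):=g_s(e_a,v)$. Then
\begin{equation}\label{subadd}
g_s(\one,v)\le\sum\nolimits_ah_{sa}(v).
\end{equation}

Suppose first that equality holds for all $s$ and $v$. By \eqref{exact} with $y=\one$, for every $v$ there is $P\in\PP$ with $Pv=h(v)$. Since $Pv'\le h(v')$ for all $v'$, this $P$ equals the Jacobian $Dh(v)$ wherever the latter exists. Fix $\bar P\in\PP$. The Lipschitz map $u(v):=h(v)-\bar Pv$ then satisfies $Du\in L$ almost everywhere.

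Let $\Theta$ be the orthogonal projection of $\bbr^{N\times(d+1)}$ with kernel $L$, and put $B(\omega)\kappa:=\Theta(\kappa\omega^\top)$. The Fourier transform of $\Theta Du=0$ is the identity $B(\omega)\hat u=0$ between tempered distributions. If (a) fails, then $B(\omega)$ is injective for $\omega\neq0$, and it has the smooth left inverse $(B^\top B)^{-1}B^\top$ there. Thus $\hat u$ is supported at the origin, and $u$ is a polynomial. Being Lipschitz with $u(0)=0$, it is linear. Then $h$ is linear and $\PP$ is a singleton, a contradiction. So (a) holds in this case.

Suppose now that \eqref{subadd} is strict for some $s=s_0$ and some $v$, and hence for all $v$ in an open set $O$. The functions $g_s$ are locally Lipschitz. For almost every $(y,v)$ with $y>0$ and $v\in O$, each $g_s$ is therefore differentiable at $(y_s,v)$. Fix such a pair. For each action $a$, let $P^a$ be a common maximizer in \eqref{exact} after $y_{s_0}$ is replaced by $e_a$. The kernels $P^a$ are not all equal, since \eqref{subadd} is strict.

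For $s\neq s_0$, the nonnegative function $g_s(z,v')-z^\top P^a_sv'$ vanishes at $(z,v')=(y_s,v)$. Hence $P^a_sv$ and $y_s^\top P^a_s$ are the partial gradients of $g_s$ at this point, and they do not depend on $a$. The map \eqref{gamma} thus annihilates a nonzero difference $P^a-P^{a'}\in L$. Non-injectivity on $L$ is expressed by polynomial equations in $(y,v)$. These hold on a set of positive measure, and so they hold everywhere.
\end{proof}

\subsection{Exact sets from low-rank recovery}

Alternative (b) leaves room for exact sets with no rank-one direction at all. We now construct them. For $Z\in\EE$ let $\nu(Z):=\sum_s\|Z_s\|_*$, which is the norm dual to $\max_s\|X_s\|$. Consider the cone
\[
\CC:=\Big\{Z\in\EE:\ \nu(Z)\le2\sum\nolimits_s\|Z_s\|\Big\}.
\]
We write $L^\perp$ for the orthogonal complement in $\EE$, and $v^\circ$ for the orthogonal projection of $v$ onto $E_0$.

\begin{theorem}\label{th-suf}
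Suppose that $L^\perp\cap\CC=\{0\}$. Let the kernel $\bar P$ and $\epsilon>0$ be such that
\begin{equation}\label{ball}
\PP:=\{\bar P+X:\ X\in L,\ \|X_s\|\le\epsilon\ \text{for all }s\}
\end{equation}
consists of kernels. Then $\PP$ is exact, $L(\PP)=L$, and
\begin{equation}\label{gform}
g_s(y_s,v)=y_s^\top\bar P_sv+\epsilon\,|y_s|\,|v^\circ|.
\end{equation}
\end{theorem}

\begin{proof}
Clearly $L(\PP)=L$. Let $Y:=y(v^\circ)^\top\in\EE$. By duality of norms,
\[
\max_{P\in\PP}y^\top(P-\bar P)v=\epsilon\min_{Z\in L^\perp}\nu(Y+Z).
\]
Each block $Y_s$ has rank at most one, so \eqref{mirsky} gives
\[
\nu(Y+Z)\ge\nu(Y)+\nu(Z)-2\sum\nolimits_s\|Z_s\|\ge\nu(Y),\qquad Z\in L^\perp.
\]
The minimum is therefore $\nu(Y)=\sum_s|y_s||v^\circ|$. Taking $y$ supported on one block gives \eqref{gform}, and general $y$ gives \eqref{exact}.
\end{proof}

\begin{remark}
The functions \eqref{gform} are also those of the s-rectangular Euclidean ball, and they yield the regularized dynamic equations studied in \cite{DGM}. So the relations that define $L$ do not change the worst-case cost of any policy in $\Pi$. The reason is that a rank-one objective exposes a face of the spectral norm ball of dimension $(m-1)(d-1)$. Nature can move within these faces to satisfy the relations at no loss. \hfill$\square$
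\end{remark}

\subsection{Random models}

We need two facts about Gaussian matrices. If $G$ is a standard Gaussian $m\times d$ matrix, then $\Pr\{\|G\|>\sqrt m+\sqrt d+t\}\le e^{-t^2/2}$ for $t\ge0$ \cite{DS}. Next, let $\Omega$ be a closed subset of the unit sphere with Gaussian width $\ell:=\bbe\max_{Z\in\Omega}\la G,Z\ra<\sqrt{k-1}$. Then a uniformly distributed subspace of codimension $k$ meets $\Omega$ with probability at most $\exp(-(\sqrt{k-1}-\ell)^2/2)$. This is Gordon's theorem \cite{Go}, in the form given in \cite{CRPW}.

\begin{theorem}\label{th-random}
Let $n,m\ge2$ and $d\ge3$, and let $L$ be a uniformly distributed $k$-dimensional subspace of $\EE$.
\begin{itemize}
\item[{\rm (i)}] If $k\le nmd-\max\{md,\,nm+d-1\}$, then almost surely every exact polytope and every sr-rectangular set obeying $L$ is a singleton.
\item[{\rm (ii)}] If $k\le(n-1)(m+d-1)$, then almost surely every exact set obeying $L$ is a singleton.
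\item[{\rm (iii)}] If $k\ge25\,n(m+d)$, then with probability at least $1-e^{-k/40}$ there is an exact convex set $\PP$ with $L(\PP)=L$. It can be centered at any positive kernel.
\end{itemize}
\end{theorem}

\begin{proof}
Almost surely, $L$ meets a given algebraic cone of dimension at most $nmd-k$ only at the origin. The s-directions lie in $n$ subspaces of dimension $md$. The matrices of rank at most one in $\EE$ form a cone of dimension $nm+d-1$. Claim (i) follows from Corollary \ref{cor-poly} and Lemma \ref{lem-sr}.

In (ii) we have $k\le(n-1)m(d-1)\le nmd-(nm+d-1)$, so alternative (a) of Theorem \ref{th-nec} fails almost surely. Fix a nonconstant $v$ and take $y_s=e_1$ for all $s$. For each $s_0$ the kernel of \eqref{gamma} has codimension $(n-1)(m+d-1)$ in $\EE$. Hence (b) fails almost surely as well.

For (iii) we bound the Gaussian width $\ell$ of $\Omega:=\{Z\in\CC:\|Z\|_F=1\}$. Note that $\nu(Z)\le2\sqrt n$ on $\Omega$. Let $G$ be standard Gaussian in $\EE$ and let $\tau:=\sqrt m+\sqrt d$. Write $G_s=G_s'+G_s''$, where $G_s'$ is obtained by truncating the singular values of $G_s$ at $\tau$. Then
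\[
\bbe\|G''_s\|_F^2\le\min\{m,d\}\,\bbe(\|G_s\|-\tau)_+^2\le2\min\{m,d\}\le m+d.
\]
Since $\la G,Z\ra\le\tau\nu(Z)+\|G''\|_F$ on $\Omega$, we obtain
\[
\ell\le(2\sqrt2+1)\sqrt{n(m+d)}\le0.766\sqrt k.
\]
As $k\ge250$, this gives $\sqrt{k-1}-\ell\ge0.23\sqrt k$. By Gordon's theorem, $L^\perp\cap\CC=\{0\}$ with probability at least $1-e^{-k/40}$. Now apply Theorem \ref{th-suf} with a small $\epsilon$.
\end{proof}

\begin{remark}
When $n$, $m$ and $d$ are large, (i) and (iii) apply together for most values of $k$. If $25n(m+d)\le k\le md$, then almost surely the transition probabilities at any single state determine the whole kernel in \eqref{ball}. Even so, with high probability nature gains nothing by observing the state. \hfill$\square$
\end{remark}

\section{Optimal control model}\label{sec-soc}

In Stochastic Optimal Control the next state is $F(s,a,\xi)$, and the distribution $Q$ of the noise $\xi\in\{1,\dots,k\}$ ranges over a closed set $\cQ$ (see \cite[Section 6]{LS} and \cite{SL}). Let $F_\xi$ be the deterministic kernel defined by $F(\cdot,\cdot,\xi)$, and put $P^Q:=\sum_\xi Q(\xi)F_\xi$. We call $\cQ$ exact if $\{P^Q:Q\in\cQ\}$ is exact. In that case, for all state-action costs, the worst case over product measures $Q_1\times\dots\times Q_T$ is computed by the dynamic equations of the game. The relevant model is
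\[
L_F:=\Big\{\sum\nolimits_\xi q_\xi F_\xi:\ \one^\top q=0\Big\}.
\]

Li and Shapiro observed that if all values of $F$ are distinct, then only singletons $\cQ$ are rectangular. For $n\ge2$, Theorem \ref{th-nec} shows that only singletons are exact, both in that case and for the inventory equation $F(s,a,\xi)=s+a-\xi$ on the integers. Indeed, each row of $\sum_\xi q_\xi F_\xi$ determines $q$, which excludes (b). If $q\ne0$, then two suitable rows are nonzero and have different supports, which excludes (a).

One might conclude that a common noise is incompatible with exactness. For typical state equations with enough scenarios this is not so.

\begin{theorem}\label{th-soc}
There are universal constants $\theta,C>0$ with the following property. Let $n,m\ge2$ satisfy $\min\{n,m\}\ge C\log(nm)$, and let the values $F(s,a,\xi)$ be independent and uniformly distributed on the $n$ states. Then each of the following holds with probability at least $1-1/(nm)$.
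\begin{itemize}
\item[{\rm (i)}] If $k\le\theta n^2m/\log(nm)$, then every exact polytope $\cQ$ is a singleton, and so is every $\cQ$ that induces an sr-rectangular set.
\item[{\rm (ii)}] If $k\le\theta n(n+m)$, then every exact $\cQ$ is a singleton.
\item[{\rm (iii)}] If $k\ge Cn(n+m)$, then for all sufficiently small $\epsilon>0$ the convex neighborhood
\[
\cQ:=\{Q:\ \|P^Q_s-P^{\bar Q}_s\|\le\epsilon\ \text{for all }s\}
\]
of the uniform distribution $\bar Q$ is exact.
\end{itemize}
\end{theorem}

The proof uses the following standard inequalities.
\begin{itemize}
\item[(F1)] If $A_i$ are independent centered symmetric $k\times k$ matrices with $A_i\preceq I$ and $\sum_i\bbe A_i^2\preceq\sigma^2I$, then $\Pr\{\lambda_{\max}(\sum_iA_i)\ge t\}\le k\exp(-t^2/(2\sigma^2+2t/3))$ \cite{Tr}.
\item[(F2)] Let $W$ be an $N\times k$ matrix with independent centered entries in $[-1,1]$ of variance at most $p$. Then $\bbe\|W\|\le C_0(\sqrt{Np}+\sqrt{kp}+(Nkp)^{1/4})$ for a universal $C_0$ \cite{La}. Also $\Pr\{\|W\|>\bbe\|W\|+t\}\le e^{-t^2/8}$ \cite[Theorem 6.10]{BLM}.
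\item[(F3)] Independent symmetric random variables satisfy $\bbe|\sum_i\zeta_i|\ge2^{-1/2}\,\bbe(\sum_i\zeta_i^2)^{1/2}$ \cite{Sz}.
\item[(F4)] Let $G_j$ be independent bounded symmetric random vectors, $\mathcal B$ a bounded set, and $\Delta:=\sup_{Z\in\mathcal B}\sum_j(\bbe|\la G_j,Z\ra|-|\la G_j,Z\ra|)$. By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, $\bbe e^{\lambda\Delta}\le\bbe\exp(4\lambda\sup_{Z\in\mathcal B}|\la\sum_jG_j,Z\ra|)$ for $\lambda>0$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th-soc}]
We first take $\theta$ small and then $C$ large. The $N=nm$ rows are indexed by $i=(s,a)$.

\emph{Claim (i).} Let $R_i$ be the $n\times k$ matrix with columns $e_{F(i,\xi)}-\one/n$. If $\one^\top q=0$, then row $i$ of $X:=\sum_\xi q_\xi F_\xi$ is $(R_iq)^\top$. The columns of $R_i$ are independent and centered, with squared norm $1-1/n$. The inner product of two distinct columns has variance at most $1/n$. Hence $Y_i:=R_i^\top R_i$ satisfies
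\[
\bbe Y_i=(1-1/n)I,\qquad \bbe Y_i^2\preceq(1+k/n)I.
\]
Fix $s_0$ and apply (F1) with $t=N/2$ to the matrices $\bbe Y_i-Y_i$, for the rows outside block $s_0$. For $n\ge8$ the means of these $Y_i$ sum to at least $\frac34NI$. A union bound over $s_0$ gives
\begin{equation}\label{lower}
\sum\nolimits_{s\ne s_0}\|X_s\|_F^2\ge\tfrac14N|q|^2\quad\text{for all $s_0$ and all $q\perp\one$},
\end{equation}
except with probability $nk\exp(-N/(10+8k/n))$. This is at most $1/(4N)$, because $k/n\le\theta N/\log N$.

For a unit vector $w\in E_0$ we have $Xw=W_wq$, where $W_w$ has the independent entries $w(F(i,\xi))$. They are centered, bounded by one and of variance $1/n$. By (F2), $\bbe\|W_w\|\le\sqrt N/10$, and $\|W_w\|\le\sqrt N/5$ except with probability $e^{-N/800}$. The map $w\mapsto W_w$ is linear, so a $\frac12$-net yields
\begin{equation}\label{upper}
\|X\|\le\tfrac25\sqrt N|q|\quad\text{for all }q\perp\one,
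\end{equation}
except with probability $5^ne^{-nm/800}\le1/(4N)$.

By \eqref{lower}, the map $Q\mapsto P^Q$ is injective and $L_F$ has no s-direction. By \eqref{lower} and \eqref{upper}, $\|X\|<\|X\|_F$ for all nonzero $X\in L_F$, so $L_F$ has no rank-one matrix. Corollary \ref{cor-poly} and Lemma \ref{lem-sr} give the claim, with failure probability at most $1/(2N)$.

\emph{Claim (ii).} This range of $k$ lies within that of (i), so it remains to exclude alternative (b) of Theorem \ref{th-nec}. Take $y_s=e_1$ for all $s$, and let $v$ be the indicator of $\lfloor n/2\rfloor$ states. It suffices to show, for each $s_0$, that the images of $F_1,\dots,F_k$ under \eqref{gamma} are affinely independent.

We use a counting argument in the style of Odlyzko \cite{Od}. Let $H$ be an affine subspace of vectors $x=(x_1,\dots,x_p)$ split into blocks. There are integers $d_j\ge0$ with sum $\dim H$ such that, given $x_1,\dots,x_{j-1}$, the condition $x\in H$ confines $x_j$ to an affine subspace of dimension $d_j$. Below, $x$ is a part of the image of $F_\xi$. We condition on $F_1,\dots,F_{\xi-1}$ and let $H$ be the affine hull of the same parts of their images.

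If $m\ge n$, let $x$ consist of the $p=(n-1)m$ entries of the vectors $(F_\xi)_sv$, $s\neq s_0$. These are independent Bernoulli variables with mean in $[\frac13,\frac12]$. Since $k\le p/2$,
\[
\Pr\{x\in H\}\le(2/3)^{p-k}\le(2/3)^{p/2}.
\]
If $m<n$, let $x$ consist of the $p=n-1$ rows $e_1^\top(F_\xi)_s$, $s\ne s_0$. These are independent and uniform over the $n$ coordinate vectors. An affine subspace of dimension $d_j$ contains at most $d_j+1$ such vectors, so
\[
\Pr\{x\in H\}\le\prod_j\frac{d_j+1}n\le\Big(\frac{k/p+1}n\Big)^p\le2^{-p}.
\]
In both cases the union bound over $\xi$ and $s_0$ is at most $1/(2N)$, because $n\ge C\log N$.

\emph{Claim (iii).} The kernel $P^{\bar Q}$ lies in the relative interior of $\operatorname{conv}\{F_\xi\}$. For small $\epsilon$, the set induced by $\cQ$ is therefore \eqref{ball} with $L=L_F$ and $\bar P=P^{\bar Q}$. By Theorem \ref{th-suf} we need only show that $L_F^\perp\cap\CC=\{0\}$. Let $G_j:=F_{2j}-F_{2j-1}\in L_F$ for $j\le J:=\lfloor k/2\rfloor$. We first prove that
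\begin{equation}\label{small}
\bbe|\la G_1,Z\ra|\ge\frac1{3n}\quad\text{for all $Z\in\CC$ with }\nu(Z)=1.
\end{equation}

Let $U_s$ be the outer product of the leading unit singular vectors of $Z_s$, with $U_s=0$ if $Z_s=0$. Then $U\in\EE$, $\|U\|_F^2\le n$ and $\la U,Z\ra=\sum_s\|Z_s\|\ge\frac12$. Let $\zeta_i$ and $\eta_i$ be the contributions of row $i$ to $\la G_1,Z\ra$ and $\la G_1,U\ra$. The pairs $(\zeta_i,\eta_i)$ are independent and symmetric, and
\[
\eta_i^2\le2,\qquad\sum\nolimits_i\bbe\eta_i^2=\tfrac2n\|U\|_F^2\le2,\qquad\sum\nolimits_i\bbe\zeta_i\eta_i=\tfrac2n\la U,Z\ra\ge\tfrac1n.
\]
The Cauchy--Schwarz inequality, followed by independence and Jensen's inequality, gives
\[
\bbe\Big(\sum_i\zeta_i^2\Big)^{1/2}\ge\sum_i\bbe\frac{|\zeta_i\eta_i|}{(2+\sum_{i'\ne i}\eta_{i'}^2)^{1/2}}\ge\frac12\sum_i\bbe|\zeta_i\eta_i|\ge\frac1{2n}.
\]
Now \eqref{small} follows from (F3).

Let $\Delta$ be as in (F4), with $\mathcal B$ the unit ball of $\nu$. If $L_F^\perp\cap\CC\ne\{0\}$, then $\Delta\ge J/(3n)$ by \eqref{small}. Put $S:=\sum_jG_j$. For unit vectors $z$ and $w$, the variable $z^\top S_sw$ is a sum of independent centered terms bounded by $\sqrt2$, with total variance at most $2J/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
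\[
\bbe\exp(8\lambda z^\top S_sw)\le\exp(128\lambda^2J/n)\quad\text{for }0<\lambda\le1/12.
\]
The norm $\|S_s\|$ is at most twice the maximum of $z^\top S_sw$ over two $\frac14$-nets. Thus (F4) gives
\[
\bbe e^{\lambda\Delta}\le\bbe\exp\big(4\lambda\max_s\|S_s\|\big)\le n\,9^{n+m}\exp(128\lambda^2J/n).
\]
With $\lambda=1/768$, Markov's inequality yields
\[
\Pr\{\Delta\ge J/(3n)\}\le n\,9^{n+m}e^{-J/(4608n)}.
\]
This is at most $1/N$ when $k\ge Cn(n+m)$.
\end{proof}

\section{Conclusions}

The sr-rectangular sets were introduced as a common extension of the known rectangular classes. Theorem \ref{th-poly} shows that, for polytopes without redundant kernels, their linear structure is the only one compatible with the equivalence of the static and game formulations. Curved sets are not bound by it. Sections of spectral norm balls retain dynamic equations and strong duality in random models with order $n(m+d)$ parameters, and no nontrivial exact set exists in random models of a smaller order. In the Optimal Control model with a random state equation, the corresponding threshold is order $n(n+m)$ scenarios.

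We have not determined the sharp constants in these thresholds, nor whether the logarithm in Theorem \ref{th-soc}(i) is needed. For a given model, Corollary \ref{cor-poly} settles the existence of exact polytopes. For curved sets, a gap remains between the necessary condition of Theorem \ref{th-nec} and the sufficient condition of Theorem \ref{th-suf}.

\begin{thebibliography}{99}\small
\bibitem{Ben} A. Benyamine, J. Grand-Cl\'ement, M. Petrik, M. I. Jordan and A. Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12:805--849, 2012.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.
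\bibitem{DGM} E. Derman, M. Geist and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. In \emph{NeurIPS}, 2021.
\bibitem{Goh} J. Goh, M. Bayati, S. A. Zenios, S. Singh and D. Moore. Data uncertainty in Markov chains: Application to cost-effectiveness analyses of medical innovations. \emph{Oper. Res.}, 66:697--715, 2018.
\bibitem{Go} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\bbr^n$. In \emph{Lecture Notes in Math.} 1317. Springer, 1988.
\bibitem{GG} V. Goyal and J. Grand-Cl\'ement. Robust Markov decision processes: Beyond rectangularity. \emph{Math. Oper. Res.}, 48:203--226, 2023.
\bibitem{GSW} J. Grand-Cl\'ement, N. Si and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
\bibitem{Iy} G. N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 30:257--280, 2005.
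\bibitem{La} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282, 2005.
\bibitem{LT07} Y. Le Tallec. \emph{Robust, Risk-Sensitive, and Data-Driven Control of Markov Decision Processes}. PhD thesis, MIT, 2007.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LS} Y. Li and A. Shapiro. Rectangularity and duality of distributionally robust Markov Decision Processes. arXiv:2308.11139, 2023.
\bibitem{Mi} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.}, 11:50--59, 1960.
\bibitem{Mu} S. M\"uller. Variational models for microstructure and phase transitions. In \emph{Lecture Notes in Math.} 1713. Springer, 1999.
\bibitem{NE} A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 53:780--798, 2005.
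\bibitem{Od} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47:124--133, 1988.
\bibitem{OH} S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326, 2010.
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52:471--501, 2010.
\bibitem{SL} A. Shapiro and Y. Li. Distributionally robust stochastic optimal control. arXiv:2406.05648, 2024.
\bibitem{Sz} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{WKR} W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 38:153--183, 2013.
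\end{thebibliography}

\end{document}
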